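\documentclass{ifacconf}
\usepackage{natbib,amsmath,amssymb,enumerate}
\def\R{{\mathbb R}}
\def\one{\mathbf{1}}
\def\len{\mathrm{len}}
\def\mex{\hfill$\triangle$}
\newtheorem{exa}{Example}
\newtheorem{as}{Assumption}

\begin{document}
\begin{frontmatter}

\title{Sampling for prescribed-time control under gain uncertainty: exact rates for pulse hold and bounds for zero-order hold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A chain of $n$ integrators is to be steered to the origin at a deadline $T$, with bounded input, from exact state samples that accumulate at $T$. The drift has at most linear growth and the input gain varies arbitrarily in $[\underline b,\bar b]$. Let $\gamma=\log((\bar b+\underline b)/(\bar b-\underline b))$, and count samples per unit of $\log(1/(T-t))$. When each control action is a pulse lasting a fixed fraction of the remaining time, chosen by the designer, this paper finds the critical sampling rates exactly, over all causal controllers. If the sampling instants may depend on the state, the critical rate is $\lfloor (n+1)^2/4\rfloor/\gamma$. A prescheduled sequence, however irregular, suffices if its Beurling-type density exceeds $n(n+1)/(2\gamma)$ and fails if the density is smaller. State-dependent timing thus saves a fraction of the samples that tends to one half as $n$ grows. Under zero-order hold, the first value remains an upper bound, tight within a factor of four. The second remains a lower bound, asymptotically tight for both very sparse and very dense sequences. Finally, one zero-order-hold controller on a given sequence can tolerate all values of the uncertainty bounds, without knowing them, if and only if the density is infinite.
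\end{abstract}

\end{frontmatter}

\section{Introduction}

The time-varying feedback of \citet{song} brings a system in normal form to the origin at a chosen deadline. The input stays bounded, and neither the input gain nor the size of the disturbance has to be known. These properties are obtained by measuring and acting continuously, with feedback gains that diverge at the deadline.

Some of the costs of this approach are understood. \citet{aldana} establish limitations under measurement noise, and \citet{abdel} bound the accuracy attainable with a finite integral of the gain. Less is known about sampling. Exact convergence from sampled outputs is possible for known linear plants \citep{zhang}, but the review by \citet{bingol} lists the preservation of convergence-time guarantees under implementation as an open problem.

The starting point of the present work is \citet{haimovich}, who study a scalar plant under zero-order hold. They prove that an unbounded input gain defeats every controller, even if the samples accumulate at the deadline. They also show that a bounded gain causes divergence when the control actions are too large for the sampling periods, and they pose a design problem in which the sampling instants may depend on the state. This raises three questions for plants of any order. How much uncertainty can a given sampling sequence support? How much is gained by choosing the instants online? Which sequences allow the uncertainty bounds to be unknown, as they are in continuous time?

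This paper addresses the three questions for integrator chains with exact state samples, bounded input, drift of at most linear growth, and a gain that varies arbitrarily in $[\underline b,\bar b]$. The answers involve
\begin{gather}
\rho=\frac{\bar b-\underline b}{\bar b+\underline b},\qquad \gamma=\log\frac1\rho, \label{eq:rho}\\
Q=n+(n-1)+\dots+1=n(n+1)/2,\notag\\
Q_*=n+(n-2)+(n-4)+\dots=\lfloor (n+1)^2/4\rfloor,\notag
\end{gather}
where the last sum has positive terms only. Rates are measured in samples per unit of $\log(1/(T-t))$. Besides zero-order hold, a pulse hold is considered, in which each action lasts a fixed fraction of the remaining time.

First, the infimal rate with state-dependent instants and pulse hold is exactly $Q_*/\gamma$. Under zero-order hold it lies between $Q_*/(4\gamma)$ and $Q_*/\gamma$, and equals the latter for $n\le2$ (Theorems~\ref{th:onlow} and~\ref{th:onup}). Second, a density $D$ is assigned to every prescheduled sequence. For $D>0$, the supremum of the ratios $\bar b/\underline b$ that the sequence supports under pulse hold is exactly $\coth(Q/(2D))$. Zero-order hold cannot do better, and its threshold for $\gamma$ is asymptotically the same as $D\to0$ and as $D\to\infty$ (Theorems~\ref{th:low} and~\ref{th:up}). Third, under zero-order hold a sequence supports unknown bounds if and only if $D=\infty$ (Theorem~\ref{th:unknown}).

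Several ingredients come from earlier work. Logarithmic time and state scaling are standard in prescribed-time control \citep{chitour}. The factor $\rho$ appears in the scalar design of \citet{haimovich}, and $\gamma$ is the zero-error control capacity of \citet{ranade}. The closest vector results are those of \citet{elia} and \citet{fuxie}: a stabilizable, time-invariant, single-input discrete-time system is quadratically stabilizable under a relative gain error $\rho$ if and only if $\rho$ times the product of the moduli of its unstable eigenvalues is below one. That condition gives the constant $Q$ for geometric sampling, quadratic Lyapunov functions and gains that are constant between samples. These three restrictions are removed here. Volume counting is borrowed from data-rate theorems \citep{nair}, and the density from nonharmonic Fourier analysis \citep{jaffard}. It is known that event times can carry information \citep{khojasteh}. Here the measurements are exact, and timing serves instead as a second input, which the uncertain gain does not corrupt.

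\textbf{Notation:} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced matrix norm, and $\one=(1,\dots,1)^\top$. For $P\succ0$, $\|y\|_P^2=y^\top Py$. Set $b_0=(\underline b+\bar b)/2$, $r=\lceil n/2\rceil$, $J=\mathrm{diag}(1,\dots,n)$ and
\[
g(s)=e^{-Js}\one,\qquad B(I)=\int_I g(s)\,ds .
\]
A row vector $p$ is identified with the polynomial $p(\zeta)=\sum_{j=1}^np_j\zeta^j$, so that $pg(s)=p(e^{-s})$.

\section{Limits to Robustness under Sampling}

Consider, for $t\in[0,T)$, the system
\begin{equation}\label{eq:sys}
\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=f(x,t)+b(x,t)u .
\end{equation}

\begin{as}\label{as:main}
The functions $f$ and $b$ are continuous in $x$ and measurable in $t$. For some $d>0$ and $0<\underline b<\bar b$,
\[
|f(x,t)|\le d(1+|x|),\qquad \underline b\le b(x,t)\le\bar b .
\]
\end{as}

The three constants are known, except in Section~\ref{sec:unknown}. Faster growth of $f$ is treated in Remark~\ref{rem:psi}.

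A controller starts at $t_0=0$. At $t_k$ it receives $x(t_k)$ and selects an action $\bar u_k\in\R$ and the next instant $t_{k+1}\in(t_k,T)$, as arbitrary functions of the samples received so far. Introduce the logarithmic time
\[
s=\log\frac{T}{T-t},
\]
let $s_k$ correspond to $t_k$, and regard all signals as functions of $s$ when convenient. The action is applied in one of two ways.
\begin{itemize}
\item \emph{Zero-order hold:} $u=\bar u_k$ on $[s_k,s_{k+1})$.
\item \emph{Pulse hold:} the designer fixes a width $\omega>0$ in advance, and $s_{k+1}\ge s_k+\omega$ is required. Then $u=\bar u_k$ on $[s_k,s_k+\omega)$ and $u=0$ on $[s_k+\omega,s_{k+1})$.
\end{itemize}
A pulse lasts the fraction $1-e^{-\omega}$ of the remaining time.

\begin{prob}\label{prob:main}
Find a controller such that, for every initial state and all $f,b$ satisfying Assumption~\ref{as:main}, every trajectory has $t_k\to T$, $\sup_k|\bar u_k|<\infty$ and $\lim_{t\to T}x(t)=0$.
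\end{prob}

The input bound may depend on the trajectory. The \emph{rate} of a solution is the supremum, over its trajectories, of $\limsup_{k\to\infty}k/s_k$.

With $\tau=T-t$, define
\[
z_j=(j-1)!\,\tau^{-j}\sum_{i=0}^{j-1}\frac{\tau^i}{i!}x_{n-j+1+i},\qquad j=1,\dots,n .
\]
The $t$-derivative of the sum is $\tau^{j-1}w/(j-1)!$, where $w=f+bu$. Therefore
\begin{equation}\label{eq:z}
dz/ds=Jz+\one w .
\end{equation}
The vector $z$ is a constant invertible linear transform of $(x_i/\tau^{n-i+1})_{i=1}^n$. Hence, for some $c=c(n,T)$,
\begin{equation}\label{eq:xz}
|x|\le ce^{-s}|z|,
\end{equation}
and boundedness of $z$ implies $x\to0$. Conversely, if $x\to0$, then $e^{-Js}z\to0$, and integrating \eqref{eq:z} over $[s,\infty)$ gives
\begin{equation}\label{eq:zw}
|z(s)|\le\sqrt n\,\operatorname*{ess\,sup}_{[s,\infty)}|w| .
\end{equation}
In particular, $z$ is bounded along every trajectory of a solution to Problem~\ref{prob:main}. For any reference time $\sigma$,
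\begin{equation}\label{eq:y}
y=e^{-J(s-\sigma)}z\quad\text{satisfies}\quad dy/ds=g(s-\sigma)w .
\end{equation}
Both lower bounds below use the inequality
\begin{equation}\label{eq:affine}
\max_{b\in\{\underline b,\bar b\}}|\alpha+b\beta|\ge\rho|\alpha|,\qquad \alpha,\beta\in\R,
\end{equation}
which follows from $(\bar b-\underline b)\alpha=\bar b(\alpha+\underline b\beta)-\underline b(\alpha+\bar b\beta)$.

\subsection{The rate needed with state-dependent instants}

When the instants depend on the state, so does the direction in which an action moves $y$. The following proof uses a quantity that is affine along all pulse directions at once.

\begin{thm}\label{th:onlow}
Every solution to Problem~\ref{prob:main} has a trajectory along which $\liminf_k k/s_k$ is at least
\begin{enumerate}[a)]
\item $Q_*/\gamma$, under pulse hold of any width, or under zero-order hold if $n\le2$;
\item $Q_*/\log(2\rho^{-2}-1)\ge Q_*/(4\gamma)$, under zero-order hold for any $n$.
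\end{enumerate}
\end{thm}

\begin{pf}
Take $f\equiv0$, let $b$ equal a constant $b_k$ on $[s_k,s_{k+1})$, and use \eqref{eq:y} with $\sigma=0$. Put $\zeta_k=e^{-s_k}$.

Under pulse hold, let $\mu_j=jy_j/(1-e^{-j\omega})$. The $k$-th action adds $b_k\bar u_k\zeta_k^j$ to $\mu_j$. Let $\nu=n-2r+2\in\{1,2\}$ and form the Hankel matrix
\[
H=(\mu_{\nu+i+j})_{i,j=0}^{r-1},\qquad H_k=H(s_k).
\]
Choose $x(0)$ so that $H_0$ has ones on its antidiagonal and zeros elsewhere. The increment
\[
H_{k+1}-H_k=b_k\bar u_k\zeta_k^\nu\,(\zeta_k^i\zeta_k^j)_{i,j}
\]
has rank at most one. Thus $\det H_{k+1}$ is an affine function of $b_k$ whose value at $0$ is $\det H_k$. By \eqref{eq:affine}, the $b_k$ can be selected successively so that $|\det H_k|\ge\rho^k$.

Along this trajectory $z$ is bounded, so $\mu_j=O(e^{-js})$. In each term of $\det H$, the indices add up to $\sum_{i=0}^{r-1}(\nu+2i)=Q_*$. Hence $\rho^k\le Ce^{-Q_*s_k}$ for some $C$, which proves the claim for pulses.

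Under zero-order hold, take $\mu_j=jy_j$. Its increment is $b_k\bar u_k(\zeta_k^j-\zeta_{k+1}^j)$, where $\zeta_{k+1}$ is selected before $b_k$ acts. If $n\le2$, then $H$ is scalar and the preceding argument applies. In general, the increment of $H$ has rank at most two, so $\det H_{k+1}$ is a polynomial $F(b_k)$ of degree at most two, with $F(0)=\det H_k$. Lagrange interpolation at $\underline b,b_0,\bar b$ gives
\[
|F(0)|\le(2\rho^{-2}-1)\max_{b\in\{\underline b,b_0,\bar b\}}|F(b)| .
\]
The argument therefore applies with $(2\rho^{-2}-1)^{-1}\ge\rho^4$ in place of $\rho$.\qed
\end{pf}

\subsection{The density needed with prescheduled instants}

Let $\mathcal T$ be a sequence that increases from $0$ to $T$. A controller is \emph{prescheduled on $\mathcal T$} if its instants form a fixed subsequence of $\mathcal T$, independent of the measurements. A set $\Lambda\subset\R$ is \emph{separated} if the distances between its points are bounded away from zero. Define the \emph{density}
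\[
D(\mathcal T)=\sup_{\Lambda}\ \sup_{L>0}\ \liminf_{\sigma\to\infty}\frac{\#(\Lambda\cap[\sigma,\sigma+L))}{L},
\]
where $\Lambda$ ranges over the separated sets of logarithmic times of $\mathcal T$. If $s_{k+1}-s_k\to\lambda\in[0,\infty]$, then $D=1/\lambda$. The rate of a prescheduled solution is at least the density of its instants.

For $P\succ0$ and $B\ne0$, define
\[
P[B]=P-(1-\rho^2)\frac{PBB^\top P}{B^\top PB}.
\]
Write $y=y_\parallel B/\|B\|_P+y_\perp$, with $y_\parallel\in\R$ and $B^\top Py_\perp=0$. In a $P$-orthonormal basis one reads off
\begin{gather}
\|y\|_{P[B]}^2=\|y_\perp\|_P^2+\rho^2y_\parallel^2,\label{eq:norm}\\
\rho^2P\preceq P[B]\preceq P,\qquad \det P[B]=\rho^2\det P,\label{eq:det}\\
P[B]^{-1}=P^{-1}+(\rho^{-2}-1)BB^\top/\|B\|_P^2 .\label{eq:inv}
\end{gather}
By \eqref{eq:affine} and \eqref{eq:norm}, every $\bar u\in\R$ satisfies
\begin{equation}\label{eq:adv}
\max_{b\in\{\underline b,\bar b\}}\|y+b\bar uB\|_P\ge\|y\|_{P[B]} .
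\end{equation}

\begin{thm}\label{th:low}
Under either hold, if a controller prescheduled on $\mathcal T$ solves Problem~\ref{prob:main}, then $D(\mathcal T)\ge Q/\gamma$.
\end{thm}

\begin{pf}
Passing to a subsequence does not increase the density, so assume that all of $\mathcal T$ is used. Fix $x(0)$, and consider only $f,b$ that depend on time alone, with $|f|\le d$.

\emph{A uniform bound.} There exist $k_0$, $U$ and a choice of $f,b$ up to $s_{k_0}$ such that every continuation has $|\bar u_k|\le U$ for all $k\ge k_0$. Otherwise, $f$ and $b$ could be extended over successive finite intervals so as to produce actions larger than $1,2,\dots$ in magnitude. By causality, this would yield one trajectory with unbounded input. Fix such a choice. By \eqref{eq:zw}, every continuation satisfies
\[
\sqrt n\,|w|\le R,\qquad |z|\le R,\qquad R:=\sqrt n\,(d+\bar bU),
\]
after $s_{k_0}$.

\emph{A sparse window.} Suppose that $D(\mathcal T)<Q/\gamma$. Choose $D'>D(\mathcal T)$ and $\ell>0$ with
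\begin{equation}\label{eq:gap}
D'(\gamma+2Q\ell)<Q .
\end{equation}
For large $L$, put $N=D'L+1$ and $h=\min\{\ell,e^{-nL}/(2N)\}$. Construct $\Lambda$ by starting at $s_0$ and repeatedly taking the first sample at least $h$ later. Every sample lies in $[\lambda,\lambda+h)$ for some $\lambda\in\Lambda$. Some window $[\sigma,\sigma+L)$ with $\sigma\ge s_{k_0}$ contains fewer than $D'L$ points of $\Lambda$, so its samples are covered by at most $N$ of these intervals.

Call a sampling period long if its length is at least $h$, and short otherwise. At most $N$ long periods start in the window. The short ones that start there have total length at most $2hN$.

Each covering interval meets at most two of the intervals $[\sigma+i\ell,\sigma+(i+1)\ell)$, $i\ge0$. Since $2\ell D'<1$ and $L$ is large, the window therefore contains an interval $I=[a,a+\ell)$ without samples, with $a-\sigma\le2N\ell$. Let $s_k$ be the first sample after $I$, and let $s_m$ be the first sample not before $\sigma+L$.

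\emph{Comparison of volumes.} Use \eqref{eq:y} with this $\sigma$ and set $P_m=e^{2JL}$, so that $\|y(s_m)\|_{P_m}\le R$. Define $P_i$ for $i=m-1,\dots,k$ as follows. If period $i$ is short, let $P_i=P_{i+1}$. If it is long, let $P_i=P_{i+1}[B_i]$, where $B_i$ is the integral of $g(s-\sigma)$ over the interval on which $\bar u_i$ is applied. By \eqref{eq:det},
\[
\|P_i\|\le e^{2nL},\qquad \det P_k\ge e^{2QL-2\gamma N}.
\]
After $s_k$, take $f=0$ and choose $b$ on long periods according to \eqref{eq:adv}. Then $\|y(s_i)\|_{P_i}$ does not decrease over a long period. Over a short period, it decreases by at most $e^{nL}R$ times the length. Hence
\[
\|y(s_k)\|_{P_k}\le R+2hNe^{nL}R\le2R .
\]
This holds whatever $f$ is on $I$, and that choice does not affect the input before $s_k$. As $f$ varies on $I$, the point $y(s_k)$ fills a translate of $e^{-J(a-\sigma)}Z$, where
\[
Z=\Big\{\int_0^\ell g(s)f(s)\,ds:\ |f|\le d\Big\}.
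\]
The set $Z$ is convex, symmetric and spans $\R^n$, so it has positive volume. It follows that
\[
e^{-2QN\ell}\operatorname{vol}Z\le C(2R)^ne^{-QL+\gamma N},
\]
where $C$ is the volume of the unit ball. Letting $L\to\infty$ contradicts \eqref{eq:gap}.\qed
\end{pf}

\begin{exa}\label{ex:geo}
\citet[Example~1]{haimovich} show that a particular family of control laws can diverge on the sequence $t_k=T(1-a^k)$, $0<a<1$. This sequence has $D=1/\log(1/a)$. By Theorem~\ref{th:low}, \emph{no} controller on it solves Problem~\ref{prob:main} if
\[
\bar b/\underline b>(1+a^Q)/(1-a^Q).
\]
For $a=1/2$ and $n=1,2,3$, these limits are $3$, $9/7$ and $65/63$.\mex
\end{exa}

\section{Design of Sampling and Control}

\subsection{State-dependent instants}

The controller in this subsection maintains a plan of future impulses that would cancel the state exactly. It absorbs errors by adjusting both the sizes and the times of the next $r$ impulses. As in Gaussian quadrature \citep{karlin}, $r$ weights and $r$ nodes suffice to match $n$ moments.

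Each impulse is realized by a \emph{burst} of $m$ consecutive sampling periods of length $\omega$. One further sample, with action zero, ends the burst. Zero-order hold and pulse hold of width $\omega$ then produce the same input.

\begin{lem}\label{lem:burst}
Let $m\omega\le1/2$. For every start time $\sigma$ and target $a\in\R$ there is a burst with the following property. If $|f|\le F$ during the burst, then $y$ in \eqref{eq:y} satisfies
\[
|y(\sigma+m\omega)-y(\sigma)-a\one|\le C\big(\rho^m|a|+m\omega(|a|+F)\big).
\]
Moreover, $|y-y(\sigma)|$ and $\omega|u|$ are at most $C(|a|+F)$ during the burst. Here $C$ depends only on $n,\underline b,\bar b$.
\end{lem}

\begin{pf}
Shift time so that $\sigma=0$. Let $v_l=a-y_1(l\omega)+y_1(0)$, and apply in period $l$ the action
\[
v_l\Big/\Big(b_0\int_{l\omega}^{(l+1)\omega}e^{-s}ds\Big).
\]
Then $|v_{l+1}|\le\rho|v_l|+\omega F$, so $|v_l|\le\rho^l|a|+\omega F/(1-\rho)$. Consequently,
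\[
\int_0^{m\omega}e^{-s}|w|\,ds\le\sum_{l<m}(2|v_l|+\omega F)\le C(|a|+F).
\]
The claims follow, because $|e^{-js}-e^{-s}|\le nm\omega e^{-s}$ for $0\le s\le m\omega$ and $1\le j\le n$.\qed
\end{pf}

Fix $L\ge4$. A \emph{plan} is a sequence of pairs $(a_j,\theta_j)$, $j\ge1$, equal to $(1,0)$ for $j>r$. Its \emph{deviation} is $\max_j\max\{|a_j-1|,|\theta_j|\}$, and its value is
\[
\Psi(a,\theta)=\sum_{j\ge1}a_j\,g(jL+\theta_j).
\]

\begin{lem}\label{lem:plan}
There exists $C_0\ge1$, depending only on $n$, with the following property. If a plan has deviation at most $1/4$ and $\eta\in\R^n$ satisfies $C_0e^{Q_*L}|\eta|\le1/4$, then some plan has value $\Psi(a,\theta)+\eta$ and differs from $(a,\theta)$ by at most $C_0e^{Q_*L}|\eta|$ in each entry.
\end{lem}

\begin{pf}
Let $v$ consist of the first $n$ entries of $(a_1,\theta_1,a_2,\theta_2,\dots)$, and let $G=\partial\Psi/\partial v$. Consider plans of deviation at most $1/2$. Put $\zeta_l=e^{-jL-\theta_j}$ with $j=\lceil l/2\rceil$, for $l=1,\dots,n$. For a row vector $p$, entry $l$ of $pG$ is $p(\zeta_l)$ if $l$ is odd, and $-a_j\zeta_lp'(\zeta_l)$ if $l$ is even.

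Let $M$ be the matrix whose rows are the polynomials
\[
M_l(\zeta)=\frac{\zeta}{\zeta_l}\prod_{i<l}\Big(1-\frac{\zeta}{\zeta_i}\Big),\qquad l=1,\dots,n .
\]
Their zeros make $MG$ upper triangular. Since the $\zeta_l$ are nonincreasing, the entries of $MG$ have modulus at most $2n$. Distinct nodes differ by a factor of at least $e^3$, so the diagonal entries have modulus at least $2^{-n-1}$. Thus $\|(MG)^{-1}\|$ is bounded in terms of $n$ alone.

Since $\sum_{l=1}^n\lceil l/2\rceil=Q_*$, the entries of $M$ have modulus at most
\[
2^n/(\zeta_1\cdots\zeta_n)\le2^ne^{n/2}e^{Q_*L}.
\]
Hence $\|G^{-1}\|\le C_0e^{Q_*L}$. Now solve $dv/d\lambda=G(v)^{-1}\eta$ for $0\le\lambda\le1$, starting from the given plan. The solution moves by at most $C_0e^{Q_*L}|\eta|\le1/4$, so it remains in the region considered. Along it, $d\Psi/d\lambda=\eta$.\qed
\end{pf}

\begin{thm}\label{th:onup}
For every $D>Q_*/\gamma$, Problem~\ref{prob:main} has a solution of rate less than $D$, both under zero-order hold and under pulse hold of a suitable width.
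\end{thm}

\begin{pf}
Let $L\ge4$ and $\varepsilon=e^{-Q_*L}/(4rC_0)$. The parameters $m$, $\omega\le1/(2m)$, $\delta\in(0,1]$ and $\sigma\ge1$ are selected below. Put $\sigma_i=\sigma+n+iL$. Apply zero input until $\sigma$, take a sample, and set
\[
A=(|z(\sigma)|+2d)/\delta .
\]
Assume for now that $|f|\le\delta A$ after $\sigma$.

\emph{Initialization.} Start with the plan of deviation zero. Write its value as $\sum_{j=1}^nc_jg(-j)$. This is possible by the Vandermonde determinant, with $c_j$ bounded independently of $L$. At $\sigma_0-j$, $j=n,\dots,1$, start a burst with target $Ac_j$, and take a sample at $\sigma_0$. By Lemma~\ref{lem:burst}, the following holds for $i=0$ and $s=\sigma_0$:
\begin{equation}\label{eq:inv-plan}
\begin{gathered}
e^{-J(s-\sigma_i)}z(s)=A\big(\Psi(a,\theta)+\eta\big),\\
|\eta|\le C_1(\rho^m+m\omega)+C_2\delta .
\end{gathered}
\end{equation}
Here $C_1\ge1$ depends only on $n,\underline b,\bar b$, and $C_2$ may also depend on $L$. The parameters will be chosen so that the bound on $|\eta|$ is at most $\varepsilon$.

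\emph{Recursion.} Suppose that \eqref{eq:inv-plan} holds at a sample $s\in[\sigma_i-1,\sigma_i+1]$. The controller computes $\eta$ and uses Lemma~\ref{lem:plan} to modify the plan so that $\eta$ becomes zero. It waits with zero input until $\sigma_{i+1}+\theta_1$ and performs a burst with target $-Aa_1$. It then deletes the first pair of the plan and renumbers the others.

Changing the reference time from $\sigma_i$ to $\sigma_{i+1}$ turns $A\Psi$ into
\[
Aa_1g(\theta_1)+A\sum_{j\ge1}a_{j+1}g(jL+\theta_{j+1}).
\]
The burst cancels the first term, up to $e^{-J\theta_1}$ times the error in Lemma~\ref{lem:burst}. The drift during the wait contributes at most $\delta A$ times a constant depending on $n$ and $L$. Hence \eqref{eq:inv-plan} holds for $i+1$ at the sample that ends the burst, with $C_1,C_2$ that can be fixed independently of $i$. Each pair is modified at most $r$ times, by at most $1/(4r)$ per entry each time. The deviation therefore never exceeds $1/4$, and the recursion continues indefinitely.

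\emph{Parameters.} Take
\[
m=\lceil\gamma^{-1}\log(3C_1/\varepsilon)\rceil=Q_*L/\gamma+O(1).
\]
Then take $\omega$ and $\delta$ so small that $C_1m\omega\le\varepsilon/3$ and $C_2\delta\le\varepsilon/3$. By \eqref{eq:inv-plan} and Lemma~\ref{lem:burst}, the input is bounded and $|z|\le RA$ after $\sigma$, with $R\ge1$ independent of $A$ and $\sigma$.

Finally, choose $\sigma$ with $4dcRe^{-\sigma}\le\delta$. By \eqref{eq:xz}, $|f|\le\delta A$ as long as $|z|\le2RA$. The preceding estimates thus apply up to the first time at which $|z|=2RA$, and they show that no such time exists. This justifies the assumption on $f$, and \eqref{eq:xz} gives $x\to0$. The rate is $(m+1)/L$, which is less than $D$ for large $L$.\qed
\end{pf}

Under pulse hold, Theorems~\ref{th:onlow} and~\ref{th:onup} identify the infimal rate as $Q_*/\gamma$. System \eqref{eq:z} has the unstable eigenvalues $n,n-1,\dots,1$. Prescheduled sampling pays for all of them, and state-dependent sampling only for every second one. In particular, for $n\ge2$ and under either hold, state-dependent instants achieve rates that no prescheduled solution can reach. At the rate of Example~\ref{ex:geo} with $a=1/2$, a double integrator can be controlled for every $\bar b/\underline b<5/3$, compared with the limit $9/7$.

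\subsection{Linear control on an arbitrary sequence}

The recursion in the proof of Theorem~\ref{th:low} also produces controllers. On an interval $I$ with $B=B(I)$, consider the linear action and the resulting drift-free update
\begin{equation}\label{eq:law}
\bar u=-\frac{B^\top Py}{b_0B^\top PB},\qquad y^+=y+\bar u\int_Ib(s)g(s)\,ds .
\end{equation}
Two difficulties arise. A gain that varies within $I$ changes the direction of the update. Also, the determinant in \eqref{eq:det} controls the volume of an ellipsoid but not its shape. They are handled in the next two lemmas.

Let
\[
\len_P(I)=\int_I\frac{\min_{\beta\in\R}\|g'(s)-\beta g(s)\|_P}{\|g(s)\|_P}\,ds
\]
be the length of the curve $g/\|g\|_P$ on the $P$-unit sphere.

\begin{lem}\label{lem:step}
For all $y$ and all measurable $b:I\to[\underline b,\bar b]$, \eqref{eq:law} gives $\|y^+\|_P\le\chi\|y\|_{P[B]}$ in each of these cases:
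\begin{enumerate}[a)]
\item $\len_P(I)\le\alpha<\pi/2$ and $\chi=\sec\alpha$;
\item $P^{-1}=\sum_lc_lB(I_l)B(I_l)^\top$ and $\chi=\sqrt2$, where $c_l>0$ and the $I_l$ are finitely many nonoverlapping intervals to the right of $I$.
\end{enumerate}
\end{lem}

\begin{pf}
Write $b=b_0(1+\xi)$ with $|\xi|\le\rho$. Then
\[
y^+=y_\perp-y_\parallel v,\qquad v=\frac1{\|B\|_P}\int_I\xi g\,ds .
\]

a) The vectors $g(s)$, $s\in I$, make $P$-angles at most $\alpha$ with each other, and hence with $B$. Thus $\|g_\perp\|_P\le g_\parallel\tan\alpha$. Also $\int_Ig_\parallel=\|B\|_P$, so $|v_\parallel|\le\rho$. Since $\int_Ig_\perp=0$, the function $\xi$ may be replaced by $\xi\pm\rho$ when computing $v_\perp$. This gives $\|v_\perp\|_P\le(\rho-|v_\parallel|)\tan\alpha$, and therefore
\[
\|y^+\|_P^2\le\big(\|y_\perp\|_P+|y_\parallel|(\rho-|v_\parallel|)\tan\alpha\big)^2+y_\parallel^2v_\parallel^2 .
\]
The right-hand side is convex in $|v_\parallel|\in[0,\rho]$. At $\rho$ it equals \eqref{eq:norm}. At $0$ it is at most $\sec^2\alpha$ times \eqref{eq:norm}, by the Cauchy--Schwarz inequality.

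b) The classical argument locating the zeros of orthogonal polynomials applies. Orthonormalize $\zeta,\dots,\zeta^n$ in the inner product $pP^{-1}q^\top$, obtaining $p^{(1)},\dots,p^{(n)}$. Then $\|v\|_P^2=\sum_j(p^{(j)}v)^2$.

The nonzero numbers $p^{(j)}B(I_l)$, in the order of the intervals, change sign at least $j-1$ times. Otherwise, by placing zeros at $\zeta=0$ and at the points corresponding to suitable interval endpoints, one obtains $q$ of degree less than $j$ for which $qB(I_l)$ has the same signs. Then $p^{(j)}P^{-1}q^\top>0$, contrary to orthogonality.

Hence $p^{(j)}g$ has $j-1$ zeros to the right of $I$. It can have no others, so its sign is constant on $I$. Consequently $|p^{(j)}\int_I\xi g|\le\rho|p^{(j)}B|$ for all $j$, which gives $\|v\|_P\le\rho$. Finally,
\[
\|y^+\|_P\le\|y_\perp\|_P+\rho|y_\parallel|\le\sqrt2\,\|y\|_{P[B]} .\qed
\]
\end{pf}

\begin{lem}\label{lem:shape}
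Let $m\gamma>QL>0$ and $P_0\succ0$, and let $K$ be the convex cone generated by $g([-L,0])$. Obtain $P_{i+1}$ from $P_i$ by $m$ updates $P\mapsto P[B]$, with arbitrary $B\in K\setminus\{0\}$, followed by $P\mapsto e^{JL}Pe^{JL}$. Then the condition numbers of all matrices in this process have a bound that depends only on $n,m,L,\rho,P_0$.
\end{lem}

\begin{pf}
Work with $\Sigma=P^{-1}$ and $E=e^{-JL}$. Call the passage from $P_i$ to $P_{i+1}$ a round. By \eqref{eq:det} and \eqref{eq:inv}, an update adds to $\Sigma$ a matrix $vv^\top$ with $v\in K$, and multiplies $\|\Sigma\|$ by at most $\rho^{-2}$. The map $\Sigma\mapsto E\Sigma E$ does not increase the norm. A round multiplies $\det\Sigma$ by $e^{2(m\gamma-QL)}$.

The ratio $\varphi(\Sigma)=\det\Sigma/\|\Sigma\|^n$ is at most the reciprocal of the condition number, so it suffices to bound $\varphi$ from below. Choose $N$ with
\[
e^{2N(m\gamma-QL)}\ge\big(2\rho^{-4m(n-1)}\big)^n .
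\]
Consider $N$ consecutive rounds that lead from $\Sigma$ to $\bar\Sigma$. By homogeneity, assume $\|\Sigma\|=1$. Call a round large if one of its vectors has $|v|^2\ge1/(Nm)$.

If at most $2n-2$ rounds are large, then $\|\bar\Sigma\|\le2\rho^{-4m(n-1)}$. Hence $\varphi(\bar\Sigma)\ge\varphi(\Sigma)$.

Otherwise, there are $n$ pairwise nonadjacent large rounds, and
\[
\bar\Sigma\succeq\sum_{j=1}^nE^{i_j}v_jv_j^\top E^{i_j},\qquad |v_j|^2\ge\frac1{Nm},
\]
where the $i_j\in\{1,\dots,N\}$ differ pairwise by at least two. The cone $E^{i_j}K$ is generated by $g([(i_j-1)L,i_jL])$, and these intervals are disjoint. The Vandermonde determinant $\det[g(\lambda_1),\dots,g(\lambda_n)]$ has a fixed nonzero sign for $\lambda_1<\dots<\lambda_n$. By multilinearity, the vectors $E^{i_j}v_j$ are linearly independent.

The unit vectors of $K$ form a compact set, so the least eigenvalue of $\bar\Sigma$ has a positive lower bound that is independent of the choices made. Since $\|\bar\Sigma\|\le\rho^{-2mN}$, it follows that $\varphi(\bar\Sigma)\ge c_1>0$, with $c_1$ depending only on $n,m,L,\rho$.

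In both cases $\varphi(\bar\Sigma)\ge\min\{\varphi(\Sigma),c_1\}$. This bounds the condition number after every $N$-th round. The operations in between change it by a bounded factor.\qed
\end{pf}

\begin{thm}\label{th:up}
Let $D=D(\mathcal T)\in(0,\infty]$. A linear time-varying controller prescheduled on $\mathcal T$ solves Problem~\ref{prob:main} in each of these cases:
\begin{enumerate}[a)]
\item under pulse hold of a suitable width, if $\gamma>Q/D$;
\item under zero-order hold, if
\[
\gamma>Q/D+K_n\min\{1,D^{-4/3}\},
\]
where $K_n$ depends only on $n$, and $K_1=0$.
\end{enumerate}
\end{thm}

\begin{pf}
Take $0<D'<D$. There is a separated set $\Lambda\ni0$ of logarithmic times of $\mathcal T$ such that, for arbitrarily large $L$, every sufficiently late \emph{cell} $[iL,(i+1)L]$ contains at least $D'L-1$ complete periods of $\Lambda$. Indeed, $L$ can be any multiple of a window length supplied by the definition of $D$. Only $\Lambda$ will be used.

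\emph{Construction.} Group the late cells into \emph{blocks} of $N$ cells. In each cell, use \eqref{eq:y} with $\sigma$ at its right end, and measure intervals relative to $\sigma$. In each cell, $m$ complete periods will be selected, and all other actions are zero.

Start at the end of a block with the matrix $P_0$ defined by
\[
P_0^{-1}=\sum_{l=1}^nB([l-1,l])B([l-1,l])^\top\succ0,
\]
and proceed backward. At a selected period, let $I$ be the interval on which the action is applied. Assign to it the law \eqref{eq:law} with the current $P$, and replace $P$ by $P[B(I)]$. At the left end of a cell, replace $P$ by $e^{JL}Pe^{JL}$, which accounts for the change of reference time. This is the process of Lemma~\ref{lem:shape}.

Suppose that Lemma~\ref{lem:step} applies to all selected periods with a common $\chi$, and that
\begin{equation}\label{eq:budget}
m(\gamma-n\log\chi)>QL .
\end{equation}
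By Lemma~\ref{lem:shape}, $\|P_N\|$ is at most a constant times $(\det P_N)^{1/n}$. For $f=0$, the initial and final states of a block therefore satisfy
\[
|z_{\rm end}|\le C\chi^{mN}e^{-N(m\gamma-QL)/n}|z_{\rm start}|,
\]
with $C$ independent of $N$, of $b$ and of the block. Fix $N$ so that this factor is at most $1/2$. The condition numbers are bounded, and $|B(I)|$ is at least the length of $I$, which is bounded below. Thus \eqref{eq:law} gives $|\bar u_k|\le C'|z(s_k)|$ for a constant $C'$.

\emph{Drift.} Along a trajectory, regard $b$ as a function of time. The closed loop is then linear in $(z,f)$. Let a block start at $\sigma$, and let $F$ be the supremum of $|f|$ on it. Superposition and Gronwall's inequality give a constant $C_3$ such that
\[
\sup_{\rm block}|z|\le C_3(|z(\sigma)|+F),\qquad |z_{\rm end}|\le\tfrac12|z(\sigma)|+C_3F .
\]
By \eqref{eq:xz}, $F\le d+dce^{-\sigma}C_3(|z(\sigma)|+F)$. For large $\sigma$ it follows that $|z_{\rm end}|\le\frac34|z(\sigma)|+2C_3d$. Hence
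\begin{equation}\label{eq:iss}
\sup_{s\ge\sigma}|z(s)|\le C_4(|z(\sigma)|+d)
\end{equation}
at every block boundary $\sigma\ge\sigma^*$, where $C_4$ and $\sigma^*$ depend only on the design and on $d$. So $u$ is bounded and $x\to0$. It remains to achieve \eqref{eq:budget}.

\emph{Pulse hold.} Take $D'>Q/\gamma$ and $L$ so large that $m=\lfloor D'L-1\rfloor$ satisfies $m\gamma>QL$. The bound $\bar C$ of Lemma~\ref{lem:shape} does not depend on $\omega$. Since $|g'|\le n|g|$, every pulse has $\len_P(I)\le n\sqrt{\bar C}\,\omega$. For small $\omega$, Lemma~\ref{lem:step}a) yields \eqref{eq:budget}.

\emph{Zero-order hold, first selection.} By \eqref{eq:inv} and the choice of $P_0$, Lemma~\ref{lem:step}b) applies at every step, because multiplication by $e^{-JL}$ shifts the interval in $B(I)$ by $L$. With $m=\lfloor D'L-1\rfloor$, condition \eqref{eq:budget} can be met whenever
\begin{equation}\label{eq:first}
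\gamma>Q/D+\tfrac n2\log2 .
\end{equation}

\emph{Zero-order hold, second selection.} By Crofton's formula, the length of a smooth curve on the unit sphere is $\pi$ times its mean number of intersections with a uniformly random hyperplane through the origin \citep{edelman}. A nonzero function $pg$ has at most $n-1$ real zeros. Hence $\len_P(\R)\le\pi(n-1)$ for every $P$.

Let $m_0=\lceil1/\gamma\rceil$, and let $m_1\ge0$ be an integer such that $\alpha=9(n-1)/(m_1+1)<\pi/2$. In each cell, form $\lfloor(D'L-1)/(m_0+m_1)\rfloor$ batches of $m_0+m_1$ consecutive periods. When the backward recursion reaches a batch with matrix $P$, select its $m_0$ periods of least $\len_P$. Each has $\len_P\le\pi(n-1)/(m_1+1)$.

At most $m_0-1$ further updates occur before one of these periods is processed. By \eqref{eq:det}, they multiply its spherical length by at most $\rho^{-(m_0-1)}\le e$. As $e\pi<9$, Lemma~\ref{lem:step}a) applies with this $\alpha$. Thus \eqref{eq:budget} can be met whenever
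\begin{equation}\label{eq:second}
\frac{m_0}{m_0+m_1}(\gamma-n\log\sec\alpha)>\frac QD .
\end{equation}

For $n=1$, take $m_1=0$. For $D=\infty$, take $m_1$ large. In the remaining case, note that for small $\gamma$ and $m_1=\lceil\gamma^{-2/3}\rceil$, the left-hand side of \eqref{eq:second} is $\gamma-O(\gamma^{4/3})$, with a constant depending only on $n$. There are therefore $K_n$ and $D_n\ge1$ such that \eqref{eq:second} holds at $\gamma=Q/D+K_nD^{-4/3}$ for all finite $D\ge D_n$. Larger values of $\gamma$ are covered by designing for a wider gain interval. For $D<D_n$, use \eqref{eq:first} and enlarge $K_n$.\qed
\end{pf}

By \eqref{eq:rho}, $\bar b/\underline b=\coth(\gamma/2)$. Theorems~\ref{th:low} and~\ref{th:up} thus give the exact gain margin of every sequence of positive density under pulse hold:
\[
\sup\frac{\bar b}{\underline b}=\coth\frac{n(n+1)}{4D(\mathcal T)} .
\]
Nonlinear or dynamic feedback cannot improve on the linear law \eqref{eq:law} in this respect. Under zero-order hold, the critical $\gamma$ equals $Q/D$ up to a relative error $O(\min\{D,D^{-1/3}\})$, uniformly over all sequences.

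\begin{rem}\label{rem:psi}
Suppose that the bound on $f$ is replaced by $|f|\le\psi(x)$, with $\psi$ known and continuous, as in Assumption~2 of \citet{haimovich}, and that a bound on $|x(0)|$ is known. The zero-order-hold designs of Theorems~\ref{th:onup} and~\ref{th:up} still apply after finitely many samples are added, which changes neither rate nor density.

To see this, take $d>\max_{|x|\le1}\psi(x)$. When started at a suitable late time $\sigma$ with $|z(\sigma)|\le1$, either design bounds $|z|$ independently of $\sigma$. By \eqref{eq:xz}, it keeps $|x|<1$ if $\sigma$ is large.

To reach $|z(\sigma)|\le1$, let $x^*$ be a polynomial trajectory of the chain that joins $x(0)$ to the origin at that time, and let $\tilde x=x-x^*$. Choose $U$ so that $\underline bU$ bounds $|f-\dot x_n^*|$ for $|\tilde x|\le1$. With periods of length at most $\Delta$ in $t$, the actions $-U\operatorname{sign}\tilde x_n(t_k)$ keep $|\tilde x_n|\le2\bar bU\Delta$ while $|\tilde x|\le1$. Integration gives $\tilde x=O(\Delta)$, so a small $\Delta$ suffices.
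\end{rem}

\subsection{Unknown uncertainty bounds}\label{sec:unknown}

The last result characterizes the sequences on which the constants in Assumption~\ref{as:main} need not be known. The proof switches through a list of controllers, in the manner of \citet{fubarmish}.

\begin{thm}\label{th:unknown}
Under zero-order hold, a single controller prescheduled on $\mathcal T$ can solve Problem~\ref{prob:main} for all $d>0$ and all $0<\underline b<\bar b<\infty$ if and only if $D(\mathcal T)=\infty$.
\end{thm}

\begin{pf}
Necessity follows from Theorem~\ref{th:low}, since $\gamma\to0$ as $\bar b/\underline b\to\infty$.

Let $D(\mathcal T)=\infty$. For $j\ge2$, let $\mathcal C_j$ be the controller of Theorem~\ref{th:up}b) for $\underline b=1/j$ and $\bar b=d=j$. It can be run on all of $\mathcal T$ by repeating actions. Suppose it is started at one of its block boundaries $\sigma\ge\sigma^*$, and let $s_k$ be the first sample not before $\sigma$. The input vanishes on $[\sigma,s_k)$, whose length is at most that of a cell. By \eqref{eq:iss} and Gronwall's inequality, there is a constant $\Gamma_j$ such that
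\begin{equation}\label{eq:test}
|z(s_l)|\le\Gamma_j(1+|z(s_k)|)\qquad\text{for all }l\ge k,
\end{equation}
whenever the plant satisfies the bounds assumed by $\mathcal C_j$.

Begin with $j=2$. Apply zero input until the next such boundary, and then run $\mathcal C_j$. At the first violation of \eqref{eq:test}, increase $j$ by one and repeat. The state cannot escape before $T$, because $f$ has linear growth. Any given plant satisfies the bounds of $\mathcal C_j$ for all large $j$, so only finitely many switches occur.

After the last switch, \eqref{eq:test} bounds $z$ at the samples, and hence bounds the input. The sampling periods are bounded in logarithmic time, so Gronwall's inequality bounds $z$ between samples. By \eqref{eq:xz}, $x\to0$.\qed
\end{pf}

\begin{exa}
The sequences $t_k=T(1-a^{k^q})$ with $0<a,q<1$ include those of \citet[Example~2]{haimovich}. They satisfy $s_{k+1}-s_k\to0$, so $D=\infty$. They therefore support unknown bounds for plants of every order. No geometric sequence does so, even for $n=1$.\mex
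\end{exa}

\section{Conclusions}

For integrator chains with linear-growth drift and a time-varying gain in a known interval, the sampling needed for prescribed-time convergence with bounded input has been determined exactly under pulse hold. The critical density of a prescheduled sequence is $n(n+1)/(2\gamma)$. State-dependent instants lower the critical rate to $\lfloor(n+1)^2/4\rfloor/\gamma$. Under zero-order hold, at least the same saving is available, and infinite density characterizes the sequences that allow the uncertainty bounds to be unknown.

Two gaps remain, both under zero-order hold. For $n\ge3$, the infimal state-dependent rate has been located only within a factor of four. For $n\ge2$, the threshold of a given sequence of finite positive density has been found only up to the error in Theorem~\ref{th:up}b). Measurement noise and errors in the timing of the samples have not been considered, and their effect on the saving is a natural topic for further study.

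\begin{thebibliography}{99}

\bibitem[Abdel Aal et~al.(2026)]{abdel}
O.F. Abdel Aal, J. Chen, J. Viola, and Y. Chen. Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs. arXiv:2610.17484, 2026.

\bibitem[Aldana-L\'opez et~al.(2023)]{aldana}
R. Aldana-L\'opez, R. Seeber, H. Haimovich, and D. G\'omez-Guti\'errez. On inherent limitations in robustness and performance for a class of prescribed-time algorithms. \emph{Automatica}, 158:111284, 2023.

\bibitem[Bing\"ol(2026)]{bingol}
\"O. Bing\"ol. From asymptotic to designer-assigned-time control: a review of stability notions, design mechanisms, and controller architectures. arXiv:2610.11964, 2026.

\bibitem[Chitour et~al.(2019)]{chitour}
Y. Chitour, R. Ushirobira, and H. Bouhemou. Stabilization for a perturbed chain of integrators in prescribed time. arXiv:1908.06782, 2019.

\bibitem[Edelman and Kostlan(1995)]{edelman}
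A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? \emph{Bull. Amer. Math. Soc.}, 32:1--37, 1995.

\bibitem[Elia and Mitter(2001)]{elia}
N. Elia and S.K. Mitter. Stabilization of linear systems with limited information. \emph{IEEE Trans. Autom. Control}, 46:1384--1400, 2001.

\bibitem[Fu and Barmish(1986)]{fubarmish}
M. Fu and B.R. Barmish. Adaptive stabilization of linear systems via switching control. \emph{IEEE Trans. Autom. Control}, 31:1097--1103, 1986.

\bibitem[Fu and Xie(2005)]{fuxie}
M. Fu and L. Xie. The sector bound approach to quantized feedback control. \emph{IEEE Trans. Autom. Control}, 50:1698--1711, 2005.

\bibitem[Haimovich et~al.(2022)]{haimovich}
H. Haimovich, R. Aldana-L\'opez, R. Seeber, and D. G\'omez-Guti\'errez. Implementing prescribed-time convergent control: sampling and robustness. arXiv:2211.08187, 2022.

\bibitem[Jaffard(1991)]{jaffard}
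S. Jaffard. A density criterion for frames of complex exponentials. \emph{Michigan Math. J.}, 38:339--348, 1991.

\bibitem[Karlin and Studden(1966)]{karlin}
S. Karlin and W.J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

\bibitem[Khojasteh et~al.(2020)]{khojasteh}
M.J. Khojasteh, P. Tallapragada, J. Cort\'es, and M. Franceschetti. The value of timing information in event-triggered control. \emph{IEEE Trans. Autom. Control}, 65:925--940, 2020.

\bibitem[Nair and Evans(2004)]{nair}
G.N. Nair and R.J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM J. Control Optim.}, 43:413--436, 2004.

\bibitem[Ranade and Sahai(2017)]{ranade}
G. Ranade and A. Sahai. Control capacity. arXiv:1701.04187, 2017.

\bibitem[Song et~al.(2017)]{song}
Y. Song, Y. Wang, J. Holloway, and M. Krstic. Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time. \emph{Automatica}, 83:243--251, 2017.

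\bibitem[Zhang and Fridman(2026)]{zhang}
K.-K. Zhang and E. Fridman. Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems. arXiv:2610.38417, 2026.

\end{thebibliography}
\end{document}
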